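# Approximation of Real Matrices by Orthogonal versus Unitary Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best approximation of one real $n\times n$ matrix by orthogonal similarity transforms of another is compared with the best approximation by unitary ones. The method is to round a unitary matrix to a real orthogonal matrix. For arbitrary real matrices and the Schatten $p$-norm with $2\le p\le\infty$, the largest possible ratio of the two errors is exactly $1/(n^{1/p}\sin\frac{\pi}{2n})$. For $1\le p<2$ its order is determined, and for the trace norm it is asymptotic to $\frac2\pi\log n$. When an arbitrary real matrix is approximated in the Frobenius norm by normal matrices whose specified spectrum consists of real numbers and $q\ge1$ conjugate pairs, the ratio is at most $14\sqrt q$ in every dimension. The order $\sqrt q$ cannot be improved.

## 1 Introduction

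Two real matrices that are unitarily similar are also orthogonally similar [7]. Complex transformations therefore give no advantage when an exact fit is possible. They can give one when the fit is only approximate. For $A,B\in R^{n\times n}$ and a unitarily invariant norm, let

$$d_O(A,B):=\min_{Q\in O(n)}|||A-QBQ^T|||,\qquad d_U(A,B):=\min_{U\in U(n)}|||A-UBU^*|||. \tag{1}$$

Chu [4] studied $d_O$ in the Frobenius norm when $B$ is normal:

**Problem A** Given a real matrix $A$ and a real normal matrix $\Lambda$, find the matrix orthogonally similar to $\Lambda$ that is closest to $A$.

He solved this problem when $\Lambda$ has real eigenvalues, and in that case $d_O=d_U$. If $A$ is normal, then $d_U^2$ is the eigenvalue variation in the Wielandt-Hoffman Theorem [6]. Chu showed that $d_O^2$ equals this variation for certain compatible spectra, but he also reported a $3\times3$ experiment in which the two values were $496.2$ and $461$. He suggested that the gap may in general be large. For non-normal $A$ and complex eigenvalues he obtained optimality conditions and a descent flow. To see how far the equality $d_O=d_U$ extends, we consider the following problem:

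**Problem B** Find the smallest number $K_p(n)$ such that $d_O(A,B)\le K_p(n)\,d_U(A,B)$ in the Schatten $p$-norm for all $A,B\in R^{n\times n}$.

In Section 3 we prove that

$$K_p(n)=\frac{1}{n^{1/p}\sin\frac{\pi}{2n}}\qquad(2\le p\le\infty,\ n\ge1). \tag{2}$$

No normality is assumed, yet the extremal matrices are orthogonal. In Section 4 we show that the loss in Problem A is controlled by the number $q$ of conjugate pairs of $\Lambda$, however large $n$ is. For normal $A$ the best constant is $K_2(\min\{n,2q+2\})$. For general $A$ and $q\ge1$ it lies between $0.9\sqrt q$ and $14\sqrt q$. In Section 5 we find the order of $K_p(n)$ for $1\le p<2$ and prove that $K_1(n)\sim\frac2\pi\log n$.

Whether a real matrix has a real nearest point in a complex set is discussed in [13, Remark 1.11], which reports work of Noferini and Zhukov on the normal and the stable matrices. Real versions of theorems on almost commuting matrices appear in [11]. Distances between unitary orbits are studied in [8, 9, 12], and the determinant obstruction used below is a relative of the $K$-theoretic obstruction in [8]. We know of no published determination of $K_p(n)$ or of the dependence on $q$.

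Several of our tools are borrowed. The classical proof of the exact similarity theorem takes the polar factor of a nonsingular combination of the real and imaginary parts of $U$. In suitable coordinates this is the hyperplane rounding of Goemans and Williamson [5], in the planar form used in [3]. The use of a Lyapunov equation to estimate commutators follows [2]. The second part of Lemma 2.2 is familiar from the chained Bell inequalities [15], and Lemma 4.1 is a form of the commutator estimate in [10].

## 2 Preliminaries

Let $\|\cdot\|_p$ denote the Schatten $p$-norm, so that $p=1,2,\infty$ give the trace, Frobenius and spectral norms. The symbols $\operatorname{Re}$, $\operatorname{Im}$ and the bar act entrywise. A *sign matrix* is a diagonal matrix with entries $\pm1$. Standard properties of unitarily invariant norms can be found in [1]. We begin with a well-known factorization.

**Lemma 2.1** *Every unitary matrix can be written as $U=O_1DO_2$, where $O_1,O_2\in O(n)$ and*

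$$D=\operatorname{diag}\{e^{i\theta_1},\ldots,e^{i\theta_n}\},\qquad 0\le\theta_1\le\cdots\le\theta_n<\pi. \tag{3}$$

(pf): The matrix $U^TU$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. Hence $U^TU=O_2^TD^2O_2$ for some $O_2$ and $D$ as stated. The unitary matrix $O_1:=UO_2^TD^*$ satisfies $O_1^TO_1=I$ and is therefore real. ∎

Replacing $A$ by $O_1^TAO_1$ and $B$ by $O_2BO_2^T$ changes neither distance in (1), and it replaces $U$ by $D$. We may thus assume $U=D$. A sign matrix $J$ for the new pair corresponds to the orthogonal matrix $O_1JO_2$ for the old one.

For the moment let $A$ and $B$ be complex, and define

$$E:=A-DBD^*,\qquad E':=A-D^*BD.$$

If $A$ and $B$ are real, then $E'=\bar E$. Let $\tau$ be a real number not congruent to any $\theta_j$ modulo $\pi$, and put $\omega:=ie^{-i\tau}$. Then

$$G:=\tfrac12(\omega D+\bar\omega D^*)=\operatorname{diag}\{\sin(\tau-\theta_j)\}=\Gamma J,$$

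where $\Gamma=\Gamma(\tau)$ is a positive diagonal matrix and $J=J(\tau)$ is a sign matrix. For $Z:=A-JBJ$ we calculate

$$\begin{aligned}\Gamma Z+Z\Gamma&=(AG-GB)J+J(GA-BG)\\&=\tfrac12(\omega ED+\bar\omega E'D^*)J+\tfrac12J(\omega DE'+\bar\omega D^*E)=:M_\tau(E,E').\end{aligned}$$

Solving this Lyapunov equation gives

$$A-JBJ=T_\tau(E,E'):=\int_0^\infty e^{-t\Gamma}M_\tau(E,E')e^{-t\Gamma}\,dt. \tag{4}$$

The right-hand side defines a complex linear map on *all* pairs $(E,E')$. Since diagonal matrices commute,

$$|||T_\tau(E,E')|||\le\int_0^\infty\Big(|||e^{-t\Gamma}Ee^{-t\Gamma}|||+|||e^{-t\Gamma}E'e^{-t\Gamma}|||\Big)dt\le\frac{|||E|||+|||E'|||}{2\min_j\Gamma_{jj}}. \tag{5}$$

Let $C_\pm$ be the $n\times n$ matrix with ones on the superdiagonal, $\pm1$ in position $(n,1)$, and zeros elsewhere. These two orthogonal matrices have opposite determinants. Their eigenvalues are the roots of $\lambda^n=\pm1$, and

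$$D_0C_-D_0^*=e^{i\pi/n}C_+,\qquad D_0:=\operatorname{diag}\{e^{-i\pi j/n}\}_{j=1}^n. \tag{6}$$

**Lemma 2.2** *Suppose $g_1,\ldots,g_n\ge0$ have sum $t\le\pi$. Then*

1. $\sum_r\sin^2(g_r/2)\le\sin^2(t/2)$.
2. *If $t=\pi$, then $\sum_r\sin^2(g_r/2)\ge n\sin^2\frac{\pi}{2n}$.*

(pf): The first part follows by induction from

$$\sin^2(x+y)-\sin^2x-\sin^2y=2\sin x\sin y\cos(x+y).$$

For the second part, let $z_r:=e^{i(g_1+\cdots+g_{r-1})}$. Then $\|z-C_-z\|^2=4\sum_r\sin^2(g_r/2)$. Also $\|z\|^2=n$, and the smallest singular value of $I-C_-$ is $2\sin\frac{\pi}{2n}$. ∎

Taking one $g_r$ to be zero and the others equal shows that $n\sin^2\frac{\pi}{2n}$ is nonincreasing in $n$.

## 3 Application I — Schatten Norms with $p\ge2$

Suppose first that the $\theta_j$ are distinct. Put $\theta_{n+1}:=\theta_1+\pi$ and, for $1\le r\le n$,

$$g_r:=\theta_{r+1}-\theta_r,\qquad s_r:=\sin(g_r/2),\qquad J_r:=I_r\oplus(-I_{n-r}).$$

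At $\tau=\theta_r+g_r/2$ we have $J(\tau)=J_r$ and $\min_j\Gamma_{jj}\ge s_r$. Write $T_r$ for the corresponding map (4). By (5), for real $A$ and $B$,

$$s_r\,|||A-J_rBJ_r|||\le|||E|||. \tag{7}$$

The main point is that these $n$ estimates cannot all be tight at once.

**Lemma 3.1** *If $A$ and $B$ are real and $2\le p<\infty$, then*

$$\sum_{r=1}^ns_r^p\,\|A-J_rBJ_r\|_p^p\le\|E\|_p^p. \tag{8}$$

(pf): We first show that for arbitrary complex $E$ and $E'$,

$$\sum_rs_r^2\|T_r(E,E')\|_2^2\le\tfrac12\big(\|E\|_2^2+\|E'\|_2^2\big). \tag{9}$$

Each $T_r$ acts entry by entry, so it suffices to examine one position.

Let $j<k$ and $t:=\theta_k-\theta_j\in(0,\pi)$. There are unique $a,b\in C$ with $E_{jk}=a-e^{-it}b$ and $E'_{jk}=a-e^{it}b$. They satisfy

$$\tfrac12\big(|E_{jk}|^2+|E'_{jk}|^2\big)=|a+b|^2\sin^2\tfrac t2+|a-b|^2\cos^2\tfrac t2. \tag{10}$$

By (4), the $(j,k)$ entry of $T_r(E,E')$ is $a+b$ when $j\le r<k$ and is $a-b$ otherwise. The gaps $g_r$ of the first kind add up to $t$, and the others add up to $\pi-t$. By Lemma 2.2, the contribution of this position to the left side of (9) is at most (10). The position $(k,j)$ is treated in the same way.

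The $(j,j)$ entry of $T_r(E,E')$ is $\frac12(E_{jj}+E'_{jj})$, and $\sum_rs_r^2\le1$ by Lemma 2.2. This proves (9).

Now consider the complex linear map that sends a $2n\times2n$ matrix with diagonal blocks $E,E'$ to $\bigoplus_rs_rT_r(E,E')$. Its norm is at most $2^{-1/2}$ for $p=2$ by (9), and at most $1$ for $p=\infty$ by (5). The Riesz-Thorin theorem for Schatten classes [14] states that a complex linear map with norms $m_2$ and $m_\infty$ at these two exponents has norm at most $m_2^{2/p}m_\infty^{1-2/p}$ in between. Our map thus has norm at most $2^{-1/p}$. Apply it to $E\oplus\bar E$, whose norm is $2^{1/p}\|E\|_p$. ∎

**Theorem 3.1** *Let $A,B\in R^{n\times n}$, and let $U=O_1DO_2$ be unitary and factored as in Lemma 2.1. Put $Q_r:=O_1J_rO_2$.*

1. *For $2\le p\le\infty$,*
$$\min_{1\le r\le n}\|A-Q_rBQ_r^T\|_p\le\frac{\|A-UBU^*\|_p}{n^{1/p}\sin\frac{\pi}{2n}}.$$
2. *For every unitarily invariant norm, $d_O(A,B)\le d_U(A,B)/\sin\frac{\pi}{2n}$.*
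3. *Formula (2) holds. The extreme ratio is attained by $A=C_+$ and $B=C_-$.*

(pf): By continuity we may assume that the $\theta_j$ are distinct. Lemma 2.2 gives $\max_rs_r\ge\sin\frac{\pi}{2n}$. Together with (7), this proves the second assertion and the case $p=\infty$ of the first. For $2\le p<\infty$, Lemma 2.2 and the power mean inequality give $\sum_rs_r^p\ge n\sin^p\frac{\pi}{2n}$. The first assertion then follows from (8).

By (6),

$$d_U(C_+,C_-)\le2n^{1/p}\sin\tfrac{\pi}{2n}.$$

For any $Q\in O(n)$, the real orthogonal matrix $C_+^TQC_-Q^T$ has determinant $-1$ and hence has the eigenvalue $-1$. A corresponding unit eigenvector $v$ satisfies $\|(C_+-QC_-Q^T)v\|=2$. Thus $d_O(C_+,C_-)\ge2$. ∎

**Remark** The weights in (8) depend only on $U$. Summing (8) over several pairs $(A_i,B_i)$ shows that the same constant governs simultaneous similarity, with the error measured by $(\sum_i\|A_i-QB_iQ^T\|_p^p)^{1/p}$.

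## 4 Application II — Normal Matrices with Specified Spectrum

We now return to Problem A. In this section all distances are taken in the Frobenius norm. The real normal matrix $\Lambda$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, of which exactly $2q$ are not real. We use the fact that real normal matrices with the same eigenvalues are orthogonally similar [7].

**Case 1** ($A$ is normal)

Let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $A$. The Wielandt-Hoffman Theorem [6] gives $d_U(A,\Lambda)^2=\min_\sigma\sum_i|\lambda_{\sigma(i)}-\mu_i|^2$.

**Theorem 4.1** *Suppose $A$ is real and normal, and let $m:=\min\{n,2q+2\}$. Then*

$$d_O(A,\Lambda)^2\le\frac{1}{m\sin^2\frac{\pi}{2m}}\,\min_\sigma\sum_{i=1}^n|\lambda_{\sigma(i)}-\mu_i|^2.$$

*The constant is the best possible for every $n$ and every $q\le n/2$.*

(pf): Number the eigenvalues so that the identity permutation is optimal. Choose involutions $\alpha,\beta$ of $\{1,\ldots,n\}$ with $\mu_{\alpha(i)}=\bar\mu_i$ and $\lambda_{\beta(i)}=\bar\lambda_i$, each fixing exactly the indices of the real eigenvalues. Join $i$ to $\alpha(i)$ and to $\beta(i)$, omitting loops. The components of this graph are paths and cycles. A fixed point of $\beta$ must be an end of a path, so each component has at most $m$ vertices.

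On each component, both lists of eigenvalues are closed under conjugation. Up to separate orthogonal similarities, $A$ and $\Lambda$ are therefore conformal direct sums of real normal blocks, one for each component. Apply Theorem 3.1 to each block and use the monotonicity noted after Lemma 2.2.

For sharpness, note that $m\in\{2q,2q+1,2q+2\}$. One of the matrices $C_\pm$ of order $m$ therefore has exactly $q$ conjugate pairs. Let $\Lambda$ be its direct sum with $I_{n-m}$, and form $A$ in the same way from the other. These are orthogonal matrices with opposite determinants, so $d_O\ge2$ as before. By (6), $d_U^2\le4m\sin^2\frac{\pi}{2m}$. ∎

For the spectra with one conjugate pair considered in [4], the constant is $4/3$ when $n=3$ and $1+1/\sqrt2$ for all $n\ge4$.

**Case 2** ($A$ is an arbitrary real matrix)

There is now no splitting into small blocks. We shall instead make $U$ real only on the $2q$-dimensional subspace that carries the complex eigenvalues. For $G\in C^{n\times n}$ define the seminorm

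$$\delta(G):=\Big(\tfrac12\|AG-G\Lambda\|_2^2+\tfrac12\|A^TG-G\Lambda^T\|_2^2\Big)^{1/2}.$$

We have $\delta(\operatorname{Re}G)\le\delta(G)$, and $\delta(U)=\|A-U\Lambda U^*\|_2$ for unitary $U$. Let $\operatorname{pol}(G)$ denote the partial isometry in the polar decomposition of $G$.

**Lemma 4.1** *If all nonzero singular values of $G$ are at least $\gamma>0$, then $\delta(\operatorname{pol}(G))\le\delta(G)/\gamma$.*

(pf): Let $H:=\begin{bmatrix}0&G\\G^*&0\end{bmatrix}$. Then $\|[A\oplus\Lambda,H]\|_2^2=2\delta(G)^2$, and $\operatorname{sgn}H$ is formed from $\operatorname{pol}(G)$ as $H$ is from $G$. Any two eigenvalues $x,y$ of $H$ satisfy $|\operatorname{sgn}x-\operatorname{sgn}y|\le|x-y|/\gamma$. Compare the two commutators entry by entry in an orthonormal eigenbasis of $H$. ∎

**Theorem 4.2** *Suppose $q\ge1$. Then for every $n\ge2q$ and every $A\in R^{n\times n}$,*

$$d_O(A,\Lambda)\le14\sqrt q\;d_U(A,\Lambda).$$

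*For no such $n$ and $q$ can $14$ be replaced by $0.9$ for all $A$ and $\Lambda$.*

(pf): The last statement follows from Theorem 4.1, because $K_2(m)\ge\frac2\pi\sqrt{2q}>0.9\sqrt q$.

For the upper bound, assume that $d:=d_U(A,\Lambda)$ is attained at the matrix $D$ in (3). Let $P$ be the real orthogonal projection of rank $2q$ associated with the nonreal eigenvalues of $\Lambda$, and let $P':=I-P$. Then $P$ commutes with $\Lambda$ and $\Lambda^T$, the matrix $\Lambda P'$ is symmetric, and

$$\delta(G)^2=\delta(GP)^2+\delta(GP')^2. \tag{11}$$

*Step 1: a unitary matrix that is nearly real on the range of $P$.* Divide $[0,\pi)$ into $N:=8q$ equal half-open intervals $I_1,\ldots,I_N$. Let $\psi_w(\theta)$ be $N$ times the length of $[0,\theta]\cap I_w$, and put

$$D_w:=\operatorname{diag}\{e^{i\psi_w(\theta_j)}\}.$$

Its $j$th diagonal entry is $\pm1$ unless $\theta_j\in I_w$. Hence

$$\sum_w\|(\operatorname{Im}D_w)P\|_2^2\le\sum_jP_{jj}=2q. \tag{12}$$

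Fix $j\le k$. Let $t:=\theta_k-\theta_j$, and let $t_w$ be the length of $[\theta_j,\theta_k]\cap I_w$. The phase difference in $D_w$ is $Nt_w$. The numbers $t_w$ add up to $t$, and the nonnegative numbers $\pi/N-t_w$ add up to $\pi-t$. From $|\sin Nx|\le N|\sin x|$ and Lemma 2.2 we obtain

$$\sum_w\sin^2\tfrac{Nt_w}{2}\le N^2\sin^2\tfrac t2,\qquad\sum_w\cos^2\tfrac{Nt_w}{2}=\sum_w\sin^2\tfrac{N(\pi/N-t_w)}{2}\le N^2\cos^2\tfrac t2.$$

Applying (10) to each entry gives

$$\sum_w\delta(D_w)^2\le N^2d^2. \tag{13}$$

In each of (12) and (13), fewer than half of the terms exceed twice the stated bound divided by $N$. Some $U:=D_w$ therefore satisfies both

$$\|(\operatorname{Im}U)P\|_2^2\le\tfrac12,\qquad\eta^2:=\delta(U)^2\le16q\,d^2. \tag{14}$$

Put $\eta_1:=\delta(UP)$ and $\eta_2:=\delta(UP')$, so that $\eta_1^2+\eta_2^2=\eta^2$.

*Step 2: a unitary matrix that is exactly real there.* Let $R:=(\operatorname{Re}U)P$. Since $U$ is diagonal, (14) gives, for $x$ in the range of $P$,

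$$\|Rx\|^2=\|x\|^2-\|(\operatorname{Im}U)x\|^2\ge\tfrac12\|x\|^2.$$

Thus $F:=\operatorname{pol}(R)$ is real and $F^TF=P$. Lemma 4.1 gives $\delta(F)\le\sqrt2\,\eta_1$. Define

$$\Pi:=I-FF^T,\qquad G:=\Pi UP'.$$

A unit vector $v$ in the range of $F$ has the form $v=Rx$ with $x=Px$ and $\|x\|\le\sqrt2$. Because $U$ is diagonal, $\operatorname{Re}(v^*Ux)=\|(\operatorname{Re}U)x\|^2=1$. Hence $\|PU^*v\|\ge1/\sqrt2$, and so $\|P'U^*v\|\le1/\sqrt2$. This shows that $\|FF^TUP'\|_\infty\le1/\sqrt2$. Consequently $\|Gy\|^2\ge\frac12\|y\|^2$ for $y$ in the range of $P'$. By comparing dimensions, $G$ maps the range of $P'$ onto that of $\Pi$.

Since $\Pi F=0$,

$$\|[A,\Pi]\|_2^2=\|\Pi AF\|_2^2+\|\Pi A^TF\|_2^2\le2\delta(F)^2\le4\eta_1^2,$$

and $[A^T,\Pi]$ has the same norm. The identity

$$AG-G\Lambda=[A,\Pi]UP'+\Pi(AUP'-UP'\Lambda)$$

and its analogue for $A^T,\Lambda^T$ now give $\delta(G)\le2\eta_1+\eta_2\le\sqrt5\,\eta$. The matrix $V:=F+\operatorname{pol}(G)$ is unitary. By (11), Lemma 4.1 and (14),

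$$\|A-V\Lambda V^*\|_2^2=\delta(V)^2\le2\eta^2+10\eta^2\le192\,q\,d^2. \tag{15}$$

*Step 3: the remaining part is made real at no cost.* We have $V\Lambda V^*=F\Lambda F^T+H$, where $H=\Pi H\Pi$ is Hermitian. The eigenvalues of $H$ on the range of $\Pi$ are the real eigenvalues of $\Lambda$. With $A_S:=\frac12(A+A^T)$,

$$\|A-F\Lambda F^T-H\|_2^2=\|A-F\Lambda F^T\|_2^2+\|H\|_2^2-2\operatorname{trace}(\Pi A_S\Pi H).$$

Take a real orthonormal eigenbasis of the compression of $A_S$ to the range of $\Pi$. Replace $H$ by the matrix $H'$ that is diagonal in this basis and has the eigenvalues of $H$, ordered like those of the compression. By the Hermitian case of the Wielandt-Hoffman Theorem, the trace does not decrease.

The matrix $F\Lambda F^T+H'$ is real and normal and has the spectrum of $\Lambda$. Its distance to $A$ is at most $\sqrt{192q}\,d\le14\sqrt q\,d$ by (15). ∎

When $q=0$, Step 3 alone gives $d_O=d_U$, which is the case solved in [4]. We do not know whether the exact constant of Theorem 4.1 remains valid for non-normal $A$ when $n>2q+2$.

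## 5 Application III — Schatten Norms with $p<2$

Formula (2) does not extend to any $p<2$, since its right side is then less than $1$ at $n=2$. We do not have exact values in this range, but we can prove the following. Let $L_p(n):=\sum_{k=1}^nk^{-1/p}$.

**Theorem 5.1**

1. *There is an absolute constant $c>0$ such that $cL_p(n)\le K_p(n)\le7L_p(n)$ for all $n\ge1$ and $1\le p<2$.*
2. $\lim_{n\to\infty}K_1(n)/\log n=2/\pi$.

The rest of this section contains the proof.

**Upper bounds.** Let $\Omega$ be the set of $\tau\in[0,\pi)$ at distance at least $\varepsilon$ from every $\theta_j+\pi Z$. Its measure satisfies $|\Omega|\ge\pi-2n\varepsilon$.

The Lieb-Thirring inequality [1, Section IX.2] states that $\operatorname{trace}(WSW)^p\le\operatorname{trace}(W^{2p}S^p)$ for positive semidefinite $W,S$ and $p\ge1$. Write $E=V|E|$ with $V$ unitary, and apply Hölder's inequality to $WEW=(WV|E|^{1/2})(|E|^{1/2}W)$. Together these give

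$$\|WEW\|_p^p\le\tfrac12\operatorname{trace}\big(W^{2p}(|E|^p+|E^*|^p)\big).$$

For $W=e^{-t\Gamma(\tau)}$ it follows that

$$\int_\Omega\|WEW\|_p^p\,d\tau\le w(pt)\|E\|_p^p,\qquad w(t):=\int_\varepsilon^{\pi-\varepsilon}e^{-2t\sin x}\,dx.$$

Take the $L^p$ mean over $\Omega$ of the first inequality in (5), with $E'=\bar E$. Minkowski's inequality yields

$$K_p(n)\le2\int_0^\infty\Big(\frac{w(pt)}{\pi-2n\varepsilon}\Big)^{1/p}dt. \tag{16}$$

Choose $\varepsilon=\pi/(4n)$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, the quotient in (16) is at most $\min\{2,\,t^{-1}e^{-pt/n}\}$. Splitting the integral at $1$ and $n$ gives

$$K_p(n)\le2\big(2+L_p(n)+e^{-1}n^{1-1/p}\big)\le7L_p(n).$$

For $p=1$, the right side of (16) equals $2\log\cot(\varepsilon/2)/(\pi-2n\varepsilon)$. The choice $\varepsilon=1/(n\log n)$ gives $K_1(n)\le(\frac2\pi+o(1))\log n$.

**Lower bounds.** We first show that only sign matrices need to be considered.

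**Lemma 5.1** *Let $A_0,B_0$ be real skew-symmetric matrices of order at most $n$, and let $D$ be a diagonal unitary matrix of the same order. Then, with $J$ ranging over the sign matrices,*

$$\min_J\|A_0-JB_0J\|_p\le K_p(n)\,\|A_0-DB_0D^*\|_p.$$

(pf): After padding $A_0,B_0$ with zeros and $D$ with ones, we may assume that the order is $n$. Let $\Delta:=\operatorname{diag}\{1,\ldots,n\}$, and consider $A:=A_0+\rho\Delta$ and $B:=B_0+\rho\Delta$. For every $\rho>0$,

$$d_O(A,B)\le K_p(n)\|A_0-DB_0D^*\|_p.$$

Let $Q_\rho$ attain $d_O(A,B)$. The symmetric and skew-symmetric parts of the residual are $\rho(\Delta-Q_\rho\Delta Q_\rho^T)$ and $A_0-Q_\rho B_0Q_\rho^T$, and each has norm at most $d_O(A,B)$. The first bound shows that every limit point of $Q_\rho$, as $\rho\to\infty$, commutes with $\Delta$ and is therefore a sign matrix. The second bound then gives the claim. ∎

We now construct the example. Let the order be $n=3^m$, and let $\ell:=3^h$ with $2\le h\le m-1$. Put $c_k:=1/k-1/\ell$ for odd $k$ with $0<k<\ell$, put $c_{-k}:=-c_k$, and let all other $c_k$ vanish. Define

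$$A_0:=\sum_kc_kC_+^k,\qquad B_0:=\sum_kc_kC_-^k,\qquad f(x):=2\sum_{k>0}c_k\sin kx.$$

Both matrices are skew-symmetric. We have $f'(x)=\frac12(\Phi(x)-\Phi(x+\pi))$, where

$$\Phi(x):=1+2\sum_{0<k<\ell}(1-k/\ell)\cos kx$$

is the Fejér kernel. It satisfies $0\le\Phi\le\ell$ and $\int_{-\pi}^\pi\Phi=2\pi$. Hence $\int_{-\pi}^\pi|f'|\le2\pi$, $|f'|\le\ell/2$ and $|f|\le\pi$.

By (6), the singular values of $E:=A_0-D_0B_0D_0^*$ are $|f(x_j)-f(x_j+\pi/n)|$, where $x_j=2\pi j/n$. The reflection $x\mapsto-x$ maps the union of the intervals $[x_j,x_j+\pi/n]$ onto the closure of its complement in the circle, and $f'$ is even. Therefore $\|E\|_1\le\pi$. Also $\|E\|_\infty\le\pi\ell/n$. With $1/p+1/p'=1$ we obtain

$$\|E\|_p\le\pi(\ell/n)^{1/p'}. \tag{17}$$

Let $J=\operatorname{diag}\{\sigma_1,\ldots,\sigma_n\}$ be any sign matrix, and extend $\sigma$ to all integers by $\sigma_{j+n}=-\sigma_j$. The matrix $Z:=A_0-JB_0J$ satisfies $\|Z\|_\infty\le2\pi$. With its indices read modulo $n$,

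$$Z_{j,j+k}=c_k(1-\sigma_j\sigma_{j+k})\qquad(|k|<n/2). \tag{18}$$

Let $\nu(k)$ be the number of $j$ modulo $n$ with $\sigma_j\ne\sigma_{j+k}$. Then $\nu(k+k')\le\nu(k)+\nu(k')$ and $\nu(n)=n$. The numbers $\varphi_i:=\nu(3^i)/3^i$ therefore satisfy $\varphi_0\ge\varphi_1\ge\cdots\ge\varphi_m=1$.

For $r=3^i\ge3$ there are at least $r/6$ odd integers $k$ in $(0,r/2)$. Each satisfies $\nu(r)\le2\nu(k)+\nu(r-2k)$. Summing over these $k$ gives

$$\varphi_i\le18\,r^{-2}\sum_{0<k<r,\ k\text{ odd}}\nu(k).$$

Now sum over $1\le i\le h-1$. Use $\sum_{3^i>k}9^{-i}\le\frac98k^{-2}$, the bound $c_k\ge\frac{2}{3k}$ for odd $0<k<\ell/3$, and $\|Z\|_2^2=8\sum_{k>0}c_k^2\nu(k)$. The result is

$$h-1\le\sum_{i=1}^{h-1}\varphi_i\le6\|Z\|_2^2. \tag{19}$$

We can now finish the first part of Theorem 5.1. For $n<27$ it follows from $K_p(n)\ge1$. Otherwise let $3^m\le n<3^{m+1}$, and use the example of order $3^m$ with $h:=\min\{\lceil p'\rceil,m-1\}$. By (19),

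$$\|Z\|_p^p\ge(2\pi)^{p-2}\|Z\|_2^2\ge\frac{h}{24\pi}.$$

Since $h^{1/p'}\le2$, this gives $\|Z\|_p\ge h/(48\pi)$. By (17),

$$\|E\|_p\le\pi\,3^{(h+1)/p'}n^{-1/p'}\le9\pi n^{-1/p'}.$$

Finally, $L_p(n)\le n^{1/p'}\min\{p',1+\log n\}\le3hn^{1/p'}$. Lemma 5.1 now gives $K_p(n)\ge cL_p(n)$.

To obtain the constant $2/\pi$ we take $n=3^m$ and $\ell=n/3$. We first treat sign matrices with few changes of sign.

**Lemma 5.2** *For each $N\ge1$ there is a number $C(N)$, independent of $n$ and $J$, such that $\nu(1)\le N$ implies $\|Z\|_1\ge2\log\ell-C(N)$.*

(pf): Call $x\in Z+\frac12$ a *change* if $\sigma_{x-1/2}\ne\sigma_{x+1/2}$. The changes have period $n$, and their number $\nu(1)$ per period is odd. Let $g_1\ge n/N$ be the largest gap between successive changes. Let $S_1$ consist of the $\nu(1)$ changes that follow such a gap.

If $S_i$ has more than one element, split it at its largest internal gap, of length $g_{i+1}$, and let $S_{i+1}$ be the part of odd cardinality. The process ends with $S_b=\{x\}$ for some $b\le N$. Put $g_{b+1}:=1$. Then $g_1\ge\cdots\ge g_{b+1}$. The set $S_i$ lies within distance $Ng_{i+1}$ of $x$, and all other changes are at distance at least $g_i$ from $x$.

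Call $u\in Z+\frac12$ with $1\le u<\ell/2$ *good* if $Ng_{i+1}<u<g_i$ for some $i$. For such $u$, the changes in $(x-u,x+u)$ are exactly those of $S_i$, so $\sigma_{x-u}\ne\sigma_{x+u}$. By (18), the entries of $Z$ in positions $(x-u,x+u)$ and $(x+u,x-u)$ then have modulus $1/u-2/\ell$. All these entries lie in distinct rows and columns. Hence

$$\|Z\|_1\ge\sum_{u\text{ good}}\Big(\frac2u-\frac4\ell\Big).$$

Every other $u$ in the stated range lies in one of the at most $N+1$ intervals $[g_i,Ng_i]$. Each such interval contributes at most $1+\log N$ to $\sum1/u$, and the lemma follows. ∎

Now let $J$ be arbitrary, fix $0<\epsilon<1/2$, and let $m$ be large. We claim that

$$\|Z\|_1\ge2(1-\epsilon)^2\log n-C_\epsilon, \tag{20}$$

where $C_\epsilon$ depends only on $\epsilon$. We may assume $\|Z\|_1\le2\log n$, so that $\|Z\|_2^2\le2\pi\|Z\|_1\le14m$. Put $i:=\lceil\epsilon m\rceil$ and $r:=3^i$. By (19) and the monotonicity of the $\varphi_i$, we have $\varphi_i\le84/\epsilon$.

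Let $Z_a$ be the principal submatrix of $Z$ on the indices congruent to $a$ modulo $r$. Since $r$ is odd, (18) shows that $rZ_a$ is a matrix of the same form as $Z$. Its parameters are $n/r$ and $\ell/r$, and its sign sequence is $j\mapsto\sigma_{a+rj}$. These $r$ sequences have $\nu(r)=r\varphi_i$ changes per period in total. At least $(1-\epsilon)r$ of them therefore have at most $N:=84/\epsilon^2$ changes. The pinching inequality and Lemma 5.2 give

$$\|Z\|_1\ge\sum_a\|Z_a\|_1\ge(1-\epsilon)\big(2\log(\ell/r)-C(N)\big),$$

which proves (20).

Recall that $\|E\|_1\le\pi$. For general $n$, apply Lemma 5.1 to the example whose order is the largest power of $3$ not exceeding $n$. We obtain $\liminf K_1(n)/\log n\ge\frac2\pi(1-\epsilon)^2$. Since $\epsilon$ is arbitrary, Theorem 5.1 is proved. ∎
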